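# ON THE NUMBER OF CONVEX PIECES OF THE SOLVABILITY SET IN PARAMETRIC QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D. Klatte proved that the parameters for which a linearly perturbed quadratic program is solvable form a finite union of polyhedral convex cones. We estimate how many pieces are needed in the worst case, for $n$ variables and $m=n+r$ inequalities whose matrix has rank $n$. If $2\le r\le n$, this number is $(\Theta(n/r))^{(r-1)^2}$. If $n,r\ge 102$, its logarithm has order $\log\binom mn$ when one negative eigenvalue is allowed, and order $r\log\binom mn$ when two or more are allowed. The latter order is attained with the fixed objective $x_1x_2-x_3^2$. For $m=2n$ the worst case is thus $2^{\Theta(n^2)}$ convex pieces, although the Kuhn–Tucker system has only $4^n$ complementarity patterns.

## 1. INTRODUCTION

The subject of this paper is the set of parameters for which a non-convex quadratic program has an optimal solution. Fix an $m\times n$ matrix $A$ and a symmetric $n\times n$ matrix $C$, and consider

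$$\min_x\{\tfrac12x^TCx+p^Tx\mid x\in M(b)\},\qquad M(b)=\{x\in R^n\mid Ax\le b\}, \tag{1}$$

with parameters $(p,b)\in R^n\times R^m$. Throughout we assume

$$\operatorname{rank}A=n,\qquad r=m-n\ge1 .$$

Let $\psi(p,b)$ be the set of global minimizers of (1). The *solvability set* is $\operatorname{dom}\psi=\{(p,b)\mid\psi(p,b)\ne\emptyset\}$, and $\operatorname{dom}M$ is defined in the same way. Logarithms are to base 2.

By the theorem of Frank and Wolfe (1956), (1) is solvable whenever it is feasible and bounded below. Put $S=\{v\mid Av\le0,\ v^TCv=0\}$. The criterion of Eaves (1971) says that a feasible program (1) is solvable if and only if

$$v^TCv\ge0\quad\text{whenever }Av\le0, \tag{2a}$$

$$v^T(Cx+p)\ge0\quad\text{for all }v\in S,\ x\in M(b). \tag{2b}$$

Klatte (1983, Theorem 2) showed that the optimal value of (1) is Lipschitzian on bounded convex subsets of $\operatorname{dom}\psi$. This led him to look for such subsets, and his Theorem 3 decomposes $\operatorname{dom}\psi$ into finitely many polyhedral convex cones. We shall use the following representation from its proof. If $\operatorname{dom}\psi\neq\emptyset$, there are finitely many $v^i\in S$ such that the functions $\phi_i(b)=\min\{v^{iT}Cx\mid x\in M(b)\}$ are finite on $\operatorname{dom}M$ and

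$$\operatorname{dom}\psi=\{(p,b)\mid b\in\operatorname{dom}M,\ \ \phi_i(b)+p^Tv^i\ge0\ \text{ for all }i\}. \tag{3}$$

We ask how far the words "finitely many" can be improved. Let $\kappa(A,C)$ be the least number of convex sets whose union is $\operatorname{dom}\psi$. Our upper bounds use only polyhedral convex cones, so every estimate below also holds for decompositions of Klatte's kind. Let $N(n,r)$ be the maximum of $\kappa(A,C)$ for given $n$ and $r$. Let $N_\nu(n,r)$ be the maximum when $C$ has at most $\nu$ negative eigenvalues.

For convex programs the solvability set is convex (Eaves, 1971), so $N_0=1$. For any $C$, the parameters admitting a Kuhn–Tucker point form a union of at most $2^m$ polyhedral convex cones, one for each complementarity pattern. One might expect a similar bound for $\operatorname{dom}\psi$.

We know of no earlier estimate of $N$. The finiteness statement reappears in Nouiehed, Pang and Razaviyayn (2019), and Klatte (2025) extends the Lipschitz results. The closest negative result is that of Del Pia (2022), who homogenized a program of Pardalos and Vavasis (1991) to prove that deciding unboundedness is NP-complete when $C$ has rank three. We use that homogenization as well. Hardness alone, however, is compatible with a bound of $2^m$ pieces. On the geometric side we draw on the study of chambers, or equivalently regular triangulations, by Billera, Filliman and Sturmfels (1990); see Padrol, Philippe and Santos (2022) for more recent counts.

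It will be shown that the expectation above is wrong. In Section 2 we bound $\kappa(A,C)$ by the number of chambers of $A$, and show that this bound is attained for every $A$ once some nonnegative variables are adjoined. This determines $N(n,r)$ for $2\le r\le n$ up to a constant in the base. In Section 3 we prove, for all $n,r\ge102$,

$$\log N_1=\Theta\Big(\log\binom mn\Big),\qquad \log N_\nu=\Theta\Big(r\log\binom mn\Big)\quad(\nu\ge2).$$

The second negative eigenvalue therefore multiplies the exponent by a factor of order $r$, and further ones change it only by a constant factor. As a consequence, for $m=2n$ a description of solvability by a linear system with complementarity conditions may need on the order of $n^2$ such conditions.

## 2. MAIN DECOMPOSITION RESULTS

Our lower bounds rest on one remark: every preimage of $\operatorname{dom}\psi$ under an affine map is a union of $\kappa(A,C)$ convex sets.

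It follows that $N$ and $N_\nu$ are nondecreasing in both arguments. We can raise $n$ by adjoining a nonnegative variable absent from the objective, and raise $r$ by repeating a constraint. In both cases the old solvability set is a linear preimage of the new one.

We next recall the chamber decomposition of parametric linear programming (cf. Walkup and Wets, 1969; Billera et al., 1990). Choose an $r\times m$ matrix $B$ whose kernel is the range of $A$. The slack vectors $w=b-Ax$, $x\in M(b)$, are exactly the solutions of

$$Bw=\beta,\quad w\ge0, \tag{4}$$

for $\beta=Bb$. Let $\operatorname{pos}B$ be the cone generated by the columns of $B$. Call $\beta\in\operatorname{pos}B$ *regular* if it is not a nonnegative combination of $r-1$ columns. Regular points are dense in $\operatorname{pos}B$. The connected components of the set of regular points are the *chambers*, and $T(A)$ denotes their number.

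For regular $\beta$, let $D(\beta)$ be the intersection of the interiors of the cones $\operatorname{pos}B_J$, where $J$ runs through the feasible bases of (4). This is an open convex cone containing $\beta$.

Take $\beta'\in D(\beta)$ and a basis $J'$ feasible for $\beta'$. Its basic solution $w'$ is the unique minimizer of $\sum_{l\notin J'}w_l$ for the right-hand side $\beta'$. For the right-hand side $\beta$, this linear program has a primal and dual feasible basis $J$. Then $J$ is also optimal for $\beta'$, where its basic solution has $r$ positive entries. That solution must be $w'$, so $J=J'$.

Thus $\beta'$ is regular and $D(\beta')=D(\beta)$. Hence the chambers are precisely the cones $D(\beta)$. Moreover, a primal and dual feasible basis at one point of a chamber stays optimal on the closure of that chamber.

**Theorem 1.** *Let $A$ be an $m\times n$ matrix of rank $n$, with $r=m-n\geq 1$.*

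*(i) For every $C$, the set $\operatorname{dom}\psi$ is a union of at most $T(A)$ polyhedral convex cones, and*

$$T(A)\le2\binom m{r-1}^{r-1}. \tag{5}$$

*(ii) Let $\hat A=\operatorname{diag}(A,-I_{2m+1})$. There is a symmetric matrix $\hat C$ with $\kappa(\hat A,\hat C)=T(\hat A)=T(A)$.*

**Proof**

(i) We may assume that $\operatorname{dom}\psi\ne\emptyset$. Since $A$ has rank $n$, we can write $Cv^i=-A^Tc^i$. Then $v^{iT}Cx=c^{iT}w-c^{iT}b$. For each chamber $D$, all the functions $\phi_i$ are therefore linear on the polyhedral convex cone $\{b\mid Bb\in\operatorname{cl}D\}$. These cones cover $\operatorname{dom}M$, and (3) gives the decomposition.

The non-regular points of $\operatorname{pos}B$ include its boundary. They lie in at most $H=\binom m{r-1}$ hyperplanes through the origin. The number of open regions cut out by these hyperplanes is at most

$$2\sum_{j=0}^{r-1}\binom{H-1}j\le2H^{r-1}.$$

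Each chamber meets a region and then contains it. This proves (5).

(ii) The matrix corresponding to $B$ for $\hat A$ is $(B,0)$, so $T(\hat A)=T(A)$. Denote the new nonnegative variables by $z=(y,y',h)\in R^m\times R^m\times R$, and put

$$E(z)=\sum_{l}y_ly'_l+\sum_l(y_l+y'_l-h)^2+\Big(\sum_ly_l-(n+1)h\Big)^2 .$$

This form is nonnegative for $z\ge0$. Its zeros there are the vectors $\tau z^I$ with $\tau\ge0$, where $z^I=(\mathbf 1_I,\mathbf 1-\mathbf 1_I,1)$ and $\mathbf 1_I$ is the indicator vector of a set $I$ of $n+1$ indices. Consider

$$\min\{E(z)+y^T(b-Ax)-h\mid Ax\le b,\ z\ge0\}. \tag{6}$$

The quadratic part $E(z)-y^TAx$ defines $\hat C$. The linear part and the right-hand side are affine in $b$. For $b\in\operatorname{dom}M$ define

$$\delta(b)=\min\{\mathbf 1_I^T(b-Ax)\mid x\in M(b),\ |I|=n+1\}.$$

We claim that (6) is solvable if and only if $b\in\operatorname{dom}M$ and $\delta(b)\ge1$.

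If $\delta(b)<1$, choose $x$ and $I$ attaining the minimum. The objective at $(x,\tau z^I)$ is $\tau(\delta(b)-1)$, which is unbounded below.

Now let $\delta(b)\ge1$, and let $(v_x,v_z)$ be a recession direction. Both $E(v_z)$ and $-v_y^TAv_x$ are nonnegative, so (2a) holds. If their sum vanishes, then $v_z=\tau z^I$ for some $\tau\ge0$ and some $I$. The derivative of the objective in this direction at a feasible point $(x,z)$ is

$$\nabla E(v_z)^Tz-y^TAv_x+\tau\big(\mathbf 1_I^T(b-Ax)-1\big).$$

The first term is nonnegative because $E(v_z+\varepsilon z)\ge0=E(v_z)$ for $\varepsilon>0$. The other two are nonnegative as well. Hence (2b) holds, and the claim follows.

The function $\delta$ is positively homogeneous, and $\delta(b)>0$ exactly when $Bb$ is regular. So the image of $\{b\in\operatorname{dom}M\mid\delta(b)\ge1\}$ under $B$ consists of regular points and meets every chamber. A convex subset is mapped into a single chamber. Therefore $\kappa(\hat A,\hat C)\ge T(A)$, and (i) gives equality. ∎

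To apply Theorem 1 we need matrices with many chambers. The hyperplane estimate (5), and the use of columns in opposite pairs to attain its order for fixed $r$, go back to Billera et al. (1990). We give a count that is uniform in $r$. Its intersection condition resembles the one for discriminantal arrangements in Athanasiadis (1999).

**Theorem 2.** *If $2\le r\le n$, then*

$$\Big(\frac n{192(r-1)}\Big)^{(r-1)^2}\le N(n,r)\le\Big(\frac{11\,n}{r-1}\Big)^{(r-1)^2}.$$

*In particular, $N(n,r)=\Theta(n^{(r-1)^2})$ for each fixed $r\ge2$.*

**Proof**

Put $d=r-1$. Since $m\le2n$, the right side of (5) is at most $2(2en/d)^{d^2}\le(11n/d)^{d^2}$.

The lower bound is trivial if $n<192d$. Otherwise let $k=\lfloor n/(6d)\rfloor$, so that $k\ge32$ and $k\ge n/(7d)$. A *word* is an element $i$ of $\{0,\dots,k-1\}^d$. Call a list $(i^1,\dots,i^d)$ of words *good* if, for each $q\in\{2,\dots,d\}$, any $q$ of its members all agree in at most $d-q$ positions.

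For $d=1$ every list is good. For $d\ge2$, a uniformly random list fails to be good with probability at most

$$\sum_{q=2}^d\binom dq\binom d{d+1-q}k^{-(q-1)(d+1-q)}\le4^dk^{-(d-1)}\le\tfrac12 .$$

The members of a good list are distinct. Hence the good lists give at least $k^{d^2}/(2\,d!)$ different sets of $d$ words.

Take vectors $g_{jl}\in R^{d+1}$ for $1\le j\le d$ and $0\le l<k$, with coordinates numbered $0,\dots,d$. For a word $i$ let $G_i=(g_{1i_1},\dots,g_{di_d})$, and define $c_i$ by $c_i^T\beta=\det(\beta,G_i)$. We show that, for a good list and a word $i$ outside it,

$$\det(c_{i^1},\dots,c_{i^d},c_i) \tag{7}$$

is a nonzero polynomial in the coordinates of the $g_{jl}$.

For $f=1,\dots,d$, set coordinate $f$ of $g_{jl}$ equal to zero whenever $i^f_j=l$. Treat all remaining coordinates as distinct indeterminates. By the Frobenius–König theorem, a $d\times d$ submatrix of any of the matrices $G_i$ is then singular only if it has a zero block with row set $F$ and column set $J$, where $|F|+|J|=d+1$.

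Row $f$ of $G_{i^f}$ is zero. Suppose the remaining rows contain such a block. Row 0 has no zeros, so $0\notin F$. The $|F|+1$ words indexed by $F\cup\{f\}$ then agree in $d+1-|F|$ positions, contradicting goodness. Thus $c_{i^f}$ is a nonzero multiple of the $f$-th unit vector.

Suppose next that rows $1,\dots,d$ of $G_i$ contain such a block. If $|F|=1$, then $i$ belongs to the list. If $|F|\ge2$, the words indexed by $F$ contradict goodness. So coordinate 0 of $c_i$ is nonzero, and (7) does not vanish identically.

Now choose real vectors $g_{jl}$ at which none of the finitely many polynomials (7) vanishes. As $k^d>d$, all $c_i$ are then nonzero and the $g_{jl}$ span $R^{d+1}$. Consider the hyperplanes $H_i=c_i^\perp$. Those belonging to a good list meet in a line contained in no other $H_i$. The arrangement therefore has at least $k^{d^2}/(2\,d!)$ distinct intersections.

By Zaslavsky (1975), the number of regions of an arrangement is the sum of the absolute Möbius values of its intersections. None of these values is zero (Rota, 1964). So there are at least $k^{d^2}/(2\,d!)$ regions.

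Let $B$ have the $2kd$ columns $\pm g_{jl}$, and let the columns of $A$ be a basis of its kernel. Then $\operatorname{pos}B=R^r$, and no point of any $H_i$ is regular. Each region therefore contains a chamber. The matrix $\hat A$ of Theorem 1 has $6kd-d\le n$ columns, and $r$ more rows than columns. By monotonicity,

$$N(n,r)\ge\frac{k^{d^2}}{2\,d!}\ge\Big(\frac k2\Big)^{d^2}\ge\Big(\frac n{14d}\Big)^{d^2}.\qquad∎$$

## 3. APPLICATION TO PROGRAMS WITH FEW NEGATIVE EIGENVALUES

Program (6) gives no control over the number of negative eigenvalues. It also has more than $r$ variables, so it cannot settle the case in which $r$ is much larger than $n$. We begin with an example that removes both limitations.

The example encodes words by place values and linearizes products, in the manner of McCormick (1976), Pardalos and Vavasis (1991) and Matsui (1996). These devices will be used to remove one prescribed slab from the solvability set for each of $k^d$ words.

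Fix $k\ge3$ and $d\ge2$. Let $\Gamma\subset R^3$ be the cone generated by the vectors $(1,l,l^2)$, $l=0,\dots,k-1$. It is pointed and has $k$ facets. For a point $(h,\xi,\eta)=\sum_l\lambda_l(1,l,l^2)$ with $\lambda\ge0$, and for $i\in\{0,\dots,k-1\}$, put

$$\sigma_i=\eta-2i\xi+i^2h=\sum_l\lambda_l(l-i)^2 .$$

If $h>0$ and $i$ is an integer nearest to $\xi/h$, then

$$|\xi-ih|\le\sigma_i,\qquad h\eta-\xi^2\ge\tfrac12h\sigma_i . \tag{8}$$

The first inequality follows from $|l-i|\le(l-i)^2$. The second follows from the first, from $|\xi-ih|\le h/2$, and from $h\eta-\xi^2=h\sigma_i-(\xi-ih)^2$.

A *selector* with inputs $\alpha_0,\dots,\alpha_{k-1}$ and output $y$ is one of the following two linear systems.

*Type I* consists of the $3k$ inequalities

$$(h,\xi,\eta)\in\Gamma,\qquad|y-\alpha_l|\le\sigma_l\quad(0\le l<k).$$

*Type II* is available when $\alpha_l=l\alpha$ for some $\alpha$. It has $2k$ additional variables $\mu_l,\mu_l'\ge0$ and the five equations

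$$\sum_l(\mu_l+\mu'_l)(1,l,l^2)=(h,\xi,\eta),\qquad\sum_l(\mu_l-\mu'_l)(1,l)=(\alpha,y).$$

Both types have these properties:

(a) Every solution satisfies $(h,\xi,\eta)\in\Gamma$ and $|y-\alpha_i|\le\sigma_i$ for all $i$.

(b) If $(h,\xi,\eta)=h(1,i,i^2)$ and $|\alpha_l-\alpha_i|\le h|l-i|$ for all $l$, there is a solution with $y=\alpha_i$.

For Type I both are immediate. For Type II, (a) follows from $y-i\alpha=\sum_l(l-i)(\mu_l-\mu'_l)$. For (b), take $\mu_i=(h+\alpha)/2$, $\mu'_i=(h-\alpha)/2$, and all other additional variables zero.

The program has the variables $h,t,s$ and $\xi_j,\eta_j,w_j,y_j$ for $1\le j\le d$, together with those of its selectors. Its parameter is $a=(a_0,(a_{jl}))$. We use the abbreviations

$$W_j=(10k)^j,\qquad s_j=\sum_{f=1}^{j}W_f\xi_f,\qquad u_j=10s_{j-1}/W_j\qquad(s_0=0).$$

For each $j$ we impose two selectors on $(h,\xi_j,\eta_j)$. The first has inputs $lu_j$ and output $w_j$. The second has inputs $a_{jl}$ and output $y_j$. All selectors are of the same type, and for Type II we restrict $a$ to the subspace $a_{jl}=la_{j1}$. Subject to these constraints we consider

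$$\min\Big\{ht-s^2\ \Big|\ s=s_d,\ \ t\ge\sum_jW_j^2\big(\eta_j+\tfrac15w_j\big)+\Big|a_0+\sum_jy_j\Big|-1\Big\}. \tag{9}$$

Write each equation, and the last constraint, as two linear inequalities. Then (9) is a program (1) with $p=0$ and with $b$ affine in $a$. Its matrix $C$ has rank three and two negative eigenvalues. Inspection of the constraints shows that $Ax=0$ forces $x=0$, so $A$ has full column rank.

**Lemma.** *For a word $i\in\{0,\dots,k-1\}^d$ let $L_i(a)=a_0+\sum_ja_{ji_j}$. Program (9) is solvable if and only if $|L_i(a)|\ge1$ for every word $i$.*

**Proof**

On $\Gamma$ we have $0\le\xi_j\le(k-1)h$. Hence $s_{j-1}\le(k-1)hW_j/(10k-1)$, and so $0\le u_j\le h$. Summing the differences $s_j^2-s_{j-1}^2$ gives $s_d^2=\sum_jW_j^2(\xi_j^2+\xi_ju_j/5)$. Every feasible point therefore satisfies

$$ht-s^2\ge\sum_jW_j^2\Big[h\eta_j-\xi_j^2+\tfrac15(hw_j-\xi_ju_j)\Big]+h\Big(\Big|a_0+\sum_jy_j\Big|-1\Big), \tag{10}$$

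with equality when $t$ has its least permitted value.

Fix a word $i$. By (b), for all sufficiently large $h$ there is a feasible point with

$$\xi_j=hi_j,\qquad\eta_j=hi_j^2,\qquad w_j=i_ju_j,\qquad y_j=a_{ji_j},$$

and with $t$ least. All square brackets in (10) vanish there, so the objective equals $h(|L_i(a)|-1)$. Thus (9) is always feasible, and it is unbounded if some $|L_i(a)|<1$.

Conversely, suppose that all $|L_i(a)|\ge1$, and take a feasible point. If $h=0$, then $s=0$ and the objective is zero. If $h>0$, let $i_j$ be an integer nearest to $\xi_j/h$, and let $\tau_j\geq 0$ be the value of $\sigma_{i_j}$ at $(h,\xi_j,\eta_j)$. By (a) and (8),

$$hw_j-\xi_ju_j=h(w_j-i_ju_j)+(i_jh-\xi_j)u_j\ge-2h\tau_j .$$

The $j$-th square bracket is therefore at least $(\frac12-\frac25)h\tau_j=h\tau_j/10$. Property (a) also gives $|a_0+\sum_jy_j|\ge|L_i(a)|-\sum_j\tau_j$. Since $W_j^2\ge10$, inequality (10) yields

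$$ht-s^2\ge h(|L_i(a)|-1)\ge0 .$$

The Frank–Wolfe theorem now gives a minimizer. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n,r\ge102$ and with $\Lambda=\log\binom{n+r}n$,*

$$c\,\Lambda\le\log N_1(n,r)\le2\Lambda, \tag{11}$$

$$c\,r\Lambda\le\log N_2(n,r)\le\log N(n,r)\le2r\Lambda . \tag{12}$$

*The lower bounds hold even when only $b$ varies, with the fixed objectives $x_1x_2$ in (11) and $x_1x_2-x_3^2$ in (12).*

**Proof**

*Upper bounds.* We have $\binom m{r-1}\le m\binom mn\le\binom mn^2$. Theorem 1 gives $\log N\le1+2(r-1)\Lambda\le2r\Lambda$.

Suppose that $C$ has at most one negative eigenvalue and that $\operatorname{dom}\psi\ne\emptyset$. Write $C=G^TG-gg^T$, so that $\|Gv\|=|g^Tv|$ on $S$. If $v\in S$ and $g^Tv=0$, then $Cv=0$. If $v,v'\in S$ and $g^Tv=g^Tv'\in\{-1,1\}$, then (2a) applied to $v+v'$ gives

$$0\le\|Gv+Gv'\|^2-4=-\|Gv-Gv'\|^2,$$

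and hence $Cv=Cv'$.

Every $\phi_i$ in (3) is therefore a nonnegative multiple of one of at most two of them. By linear programming duality, each of these two is a maximum of at most $\binom mn$ linear functions on $\operatorname{dom}M$. So $\operatorname{dom}M$ is covered by at most $\binom mn^2$ polyhedral convex cones on which all $\phi_i$ are linear. With (3) this proves the upper bound in (11).

*Two negative eigenvalues.* By the Lemma, the set of solvable parameters of (9) avoids the hyperplanes $L_i=0$ and meets each of their regions. Thus $\kappa$ is at least the number of regions. We count them by the induction used for threshold functions (cf. Muroga, 1971).

Let $X_j$ be the number of regions for words of length $j$, so that $X_0=2$. For either type, different words give different linear forms. In each region for length $j-1$ we can therefore choose a point where the $k^{j-1}$ forms have distinct values.

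Set $a_{j0}=0$. The words ending in 0 then reproduce the signs at the chosen point. For $l\ge1$, the number $a_{jl}$ can be placed in any of $k^{j-1}+1$ open intervals, and these give different sign vectors on the words ending in $l$.

For Type I the $k-1$ choices are independent, so $X_j\ge k^{(j-1)(k-1)}X_{j-1}$. For Type II we choose only $a_{j1}$, avoiding the finitely many values at which some form vanishes, and obtain $X_j\ge k^{j-1}X_{j-1}$. Hence

$$\log\kappa\ge\begin{cases}\frac12(k-1)(d-1)\,d\log k&\text{for Type I},\\[2pt] \frac12(d-1)\,d\log k&\text{for Type II}.\end{cases} \tag{13}$$

*One negative eigenvalue.* With parameters $a_0,\dots,a_d$, consider

$$\min\Big\{ht\ \Big|\ h\ge0,\ \ t\ge\sum_j\eta_j-a_0,\ \ (1,\xi_j,\eta_j)\in\Gamma,\ \ \xi_j=a_j\ \ (1\le j\le d)\Big\}. \tag{14}$$

Here Type I describes $\Gamma$ by its $k$ facets. Type II describes it by $k$ nonnegative multipliers and three equations. In both cases the constraint matrix has full column rank.

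If $a_1,\dots,a_d\in\{0,\dots,k-1\}$, the least feasible $\eta_j$ is $a_j^2$. For such parameters (14) is solvable exactly when $a_0\le\sum_{j\ge1}a_j^2$.

Take the $\lceil k/2\rceil^d$ such parameters with $a_1,\dots,a_d$ even and $a_0=\sum_{j\ge1}a_j^2$. All are solvable. The midpoint of any two has integer coordinates $a_1,\dots,a_d$ and, by strict convexity, is not solvable. No convex piece can contain two of them (cf. the midpoint argument of Lubin, Vielma and Zadik, 2022). Hence

$$\log\kappa\ge d\log\lceil k/2\rceil\ge\tfrac12d\log k . \tag{15}$$

*Choice of $d$ and $k$.* Each program has $n'$ variables and $n'+r'$ inequalities, as follows.

| Program | $n'$ | $r'$ |
|---|---|---|
| (9), Type I | $4d+3$ | $6kd-4d+1$ |
| (14), Type I | $2d+2$ | $kd$ |
| (9), Type II | $4kd+4d+3$ | $16d+1$ |
| (14), Type II | $kd+2d+2$ | $6d$ |

For Type I we have $n'\le17d$ and $r'\le17kd$. For Type II we have $r'\le17d$ and $n'\le17kd$. Put

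$$q=\min(n,r),\qquad Q=\max(n,r),\qquad d=\lfloor q/51\rfloor\ge2,\qquad k=\lfloor3Q/q\rfloor\ge3 .$$

Use Type I if $n\le r$, and Type II otherwise. Since $17d\le q$ and $17kd\le Q$, we have $n'\le n$ and $r'\le r$. The program can thus be enlarged to size $(n,r)$ as at the beginning of Section 2.

Finally, $d\ge q/102$, $d-1\ge q/204$, $k-1\ge Q/q$ and $k^2\ge2eQ/q$. Consequently

$$\Lambda\le q\log(2eQ/q)\le2q\log k\le204\,d\log k .$$

The right side of (15) is at least $\Lambda/408$. In the applicable line of (13), the factor multiplying $d\log k$ is at least $r/408$. Both lower bounds therefore hold with $c=10^{-5}$. ∎

No attempt has been made to optimize $c$ or the threshold 102.

We close by showing that the logarithms in Theorem 3 have a direct meaning. A *complementarity description of length $\ell$* represents a set as a linear image of

$$\{z\in Z\mid f_j(z)g_j(z)=0,\ \ j=1,\dots,\ell\},$$

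where $Z$ is a convex polyhedron and the affine functions $f_j,g_j$ are nonnegative on $Z$. Neither the dimension of $Z$ nor its number of facets is restricted. The Kuhn–Tucker conditions give a description of length $m$ of the set of parameters admitting a stationary point.

**Corollary.** *Let $n,r\ge102$. The least length that suffices to describe $\operatorname{dom}\psi$ for every program (1) of this size with at most $\nu$ negative eigenvalues is $\Theta(\Lambda)$ if $\nu=1$, and $\Theta(r\Lambda)$ if $\nu\ge2$. For $m=2n$ these orders are $n$ and $n^2$.*

**Proof**

A description of length $\ell$ exhibits a set as a union of $2^\ell$ convex sets. Theorem 3 then gives the lower bounds.

Conversely, let a set be the union of polyhedral convex cones $P_\omega$, $\omega\in\{0,1\}^\ell$, with repetitions allowed. Impose

$$z^\omega\in P_\omega,\qquad\|z^\omega\|_\infty\le\lambda_\omega,\qquad\Big(\sum_{\omega_j=0}\lambda_\omega\Big)\Big(\sum_{\omega_j=1}\lambda_\omega\Big)=0\quad(1\le j\le\ell).$$

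The last conditions say that at most one $\lambda_\omega$ is positive. So $\sum_\omega z^\omega$ ranges over exactly the given union. Applying this to the decompositions behind the upper bounds in (11) and (12) proves the assertion. ∎
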